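\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{exam}{Example}[section]
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

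\begin{document}

\begin{center}
{\Large\bf How Fine Can the Weight Grid Be? Sharp Limits on the Asymptotic Loss Optimality of Nested Least Squares Model Averaging}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small ABSTRACT}
\smallskip
Xu and Zhang (2024) showed that asymptotic loss optimality can hold on Hansen's weight grid of fixed mesh $1/N$ and fail on the full simplex. We let $N$ grow and find the point at which optimality becomes impossible for every weight selection rule. The candidates are nested and the mean vector has squared norm at most $n$. Suppose that the true model has dimension $k$ and follows $M_0$ under-fitted models whose squared biases are at least $n\eta_n\gg k$. Under normal errors, some rule is loss optimal uniformly over such means if and only if
\[
D_n=\min\left\{\frac{M_0}{2},\ \log\left(1+\frac{\min(N,\sqrt n)}{\sqrt{n\eta_n}}\right)\right\}=o(k).
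\]
For a fixed true model this reads $N=o(\sqrt n)$. When $D_n\to\infty$ and $n\eta_n\gg k^2/D_n$, we determine the best worst-case loss ratio, including the constant in its excess over one, and show that parsimonious model averaging with a slowly diverging penalty attains it. Without assuming a true model, we prove under $4+\zeta$ moments that Mallows model averaging is loss optimal if the largest dimension is $o(n)$ and the optimal risk diverges faster than $\log\min(N,\sqrt n)$. In the worst case, no rule allows this condition on the risk to be weakened.

\section{Introduction}\label{sec:intro}

The usual justification of a model averaging method is asymptotic loss optimality: its loss is asymptotically equivalent to the smallest loss over a set of weights. \citet{hansen2007} proved this for Mallows model averaging (MMA) of nested regressions when all weights are multiples of $1/N$, with $N$ fixed. Later work replaced the grid by the unit simplex, at the price of conditions on the candidate models \citep{wan2010,zhang2021,ply2025}.

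The grid may look like a device for the proof, to be removed by letting $N$ grow. \citet{xz2024} showed that it affects the conclusion. When a true model of fixed dimension is a candidate, parsimonious model averaging \citep[PMA;][]{zhang2020} is loss optimal on every fixed grid but not on the simplex. They also gave sufficient conditions for optimality on the simplex when the true dimension diverges, and asked whether the failure can persist in that case. Their results leave open where the change between the two weight sets occurs, and whether a better method could avoid it.

This paper answers these questions for a grid whose resolution $N_n$ depends arbitrarily on $n$. The mean vector has squared norm at most $n$ throughout. There are three contributions.

First, when a true model is included and satisfies the separation condition of \citet{xz2024}, we give a necessary and sufficient condition for uniform loss optimality to be attainable under normal errors (Theorem \ref{thm:true}). It covers fixed and diverging dimensions and every resolution from model selection to the simplex. For a fixed true model the condition is $N_n=o(\sqrt n)$. When it is violated, each rule fails at almost every coefficient vector (Corollary \ref{cor:fixed}).

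Second, for normal errors, a diverging index $D_n$ and a stronger separation condition, we find the smallest loss ratio that a rule can guarantee (Theorem \ref{thm:ratio}). It is $k/(k-V_n)$, where $k$ is the true dimension and $V_n$ solves an extremal problem for Brownian motion. PMA with a slowly diverging penalty attains this ratio, which can tend to $2$.

Third, we find how far Hansen's theorem extends when no true model is assumed (Theorem \ref{thm:general}). Suppose that the optimal risk $\xi_n$ diverges and the largest dimension is $o(n)$. Then MMA is loss optimal on all grids with $\log\min(N_n,\sqrt n)=o(\xi_n)$, and $4+\zeta$ moments suffice however large $N_n$ is. Beyond this range, no rule has the same guarantee, even with normal errors.

Section \ref{sec:setup} describes the setting, and Section \ref{sec:existing} reviews earlier work and gives a small example. Section \ref{sec:main} states the results, Section \ref{sec:examples} applies them, and Section \ref{sec:con} concludes. All proofs of the main results are in the Appendix.

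\section{Least Squares Model Averaging on a Grid}\label{sec:setup}

We observe $\by=\bmu+\be\in\mathbb R^n$. The mean $\bmu$ is nonrandom. The errors are i.i.d.\ with mean zero and variance $\sigma^2>0$, and their distribution does not depend on $n$. There are $M_n$ nested candidate models with nonrandom design matrices $\bX_m$ of full column ranks $0<k_1<\cdots<k_{M_n}<n$. Let $\bP_m$ be the projection onto the columns of $\bX_m$. For $\bw$ in the unit simplex $\cH_n\subset\mathbb R^{M_n}$, put $\bP(\bw)=\sum_m w_m\bP_m$ and
\[
L_n(\bw)=\|\bP(\bw)\by-\bmu\|^2,\qquad R_n(\bw)=EL_n(\bw),\qquad \xi_n=\min_{\bw\in\cH_n}R_n(\bw).
\]
For a positive integer $N$, define
\begin{align*}
\cH_n(N)&=\{\bw\in\cH_n\colon Nw_m\text{ is an integer for all }m\},\\
\cH_n^+(N)&=\{\bw\in\cH_n\colon w_m=0\text{ or }w_m\ge 1/N\text{ for all }m\}.
\end{align*}
For $N=\infty$, both sets are $\cH_n$. We fix a sequence $N_n\in\{1,2,\ldots,\infty\}$ and closed weight sets $\cW_n$ with
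\[
\cH_n(N_n)\subseteq\cW_n\subseteq\cH_n^+(N_n).
\]
The main case is Hansen's grid $\cW_n=\cH_n(N_n)$. The results are the same for all these sets, so they depend on the grid only through its smallest positive weight. We write $\bar N_n=\min(N_n,\sqrt n)$.

Let $\hat\bw$ minimize over $\cW_n$ the criterion
\begin{equation}\label{eq:crit}
\mathcal G_n(\bw)=\|\by-\bP(\bw)\by\|^2+\phi_n\hat\sigma^2\sum_m w_mk_m,\qquad
\hat\sigma^2=\frac{\|\by-\bP_{M_n}\by\|^2}{n-k_{M_n}}.
\end{equation}
The choice $\phi_n=2$ gives MMA and $\phi_n\to\infty$ gives PMA. More generally, a \emph{rule} $\tilde\bw$ is any measurable function of $\by$ with values in $\cH_n$. It may depend on the design, on $\sigma^2$ and on the class of means under consideration. The loss ratio is
\[
\Lambda_n(\bw)=\frac{L_n(\bw)}{\min_{\bw'\in\cW_n}L_n(\bw')},
\]
and a rule is asymptotically loss optimal on $\cW_n$ if $\Lambda_n(\tilde\bw)\to_p1$.

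When a true model is included, we follow \citet{xz2024} in giving it the index $M_0+1$, where $1\le M_0<M_n$. Write $k_*=k_{M_0+1}$, $\bP_*=\bP_{M_0+1}$ and $d_n=k_*-k_1$. Let $\bw^0$ put weight one on the true model. Both $M_0$ and $k_*$ may depend on $n$.

\section{Existing Results and Discussion}\label{sec:existing}

\subsection{Review of the Existing Results}

For fixed $N$, \citet{hansen2007} obtained loss optimality of MMA from $\xi_n\to\infty$ and $4(N+1)$ error moments. \citet{cheng2015} treated dependent errors and continuous weights with a fixed bound on the number of nonzero entries. A fixed grid can raise the optimal risk by a constant factor \citep{xz2022,ply2025}, which is a reason to let $N$ grow.

On the simplex, \citet{zhang2021} assumed $M_n^2=o(\xi_n)$ for general candidates; see also \citet{peng2025}. For nested candidates and sub-Gaussian errors, \citet{ply2025} required $\xi_n$ to dominate $(1+\log M_n)^2$ times a measure of the relative changes in dimension and bias along the list. \citet{peng2026} obtained minimax rates for the additive excess loss and risk in aggregation of affine estimators.

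The closest work is \citet{xz2024}, which builds on \citet{fang2023}. Let $\eta_n$ measure the signal missed by the largest under-fitted model, and assume $d_n/(n\eta_n)\to0$. Under regularity conditions, their Lemma 1 and Remark 2 show the following.
\begin{itemize}
\item[(i)] On a fixed grid, $\bw^0$ is loss optimal if $M_0/(n\eta_n^2)\to0$.
\item[(ii)] On the simplex, $\bw^0$ is not loss optimal if the true model is fixed.
\item[(iii)] On the simplex, $\bw^0$ is loss optimal if $k_*\to\infty$ and $M_0/(k_*\eta_n)\to0$.
\end{itemize}
Their Theorem 1 transfers (ii) and (iii) to PMA.

\subsection{Discussion of the Existing Results}

These statements suggest two questions.
\begin{itemize}
\item[Q1.] How fast can $N_n$ grow before loss optimality becomes unattainable?
\item[Q2.] For a given $N_n$, what is the smallest loss ratio that a rule can guarantee?
\end{itemize}

\begin{exam}\label{exam:toy}
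Take the model in Example 3.1 of \citet{xz2024}. It has three orthogonal regressors of squared length $n$, normal errors, $k_m=m$, $\beta_2\ne0$ and $\beta_3=0$. With $a=\sqrt n|\beta_2|/\sigma$, there are independent standard normal variables $Z,Z'$ such that
\[
\{L_n(\bw)-L_n(\bw^0)\}/\sigma^2=w_1^2(a+Z)^2-2w_1(a+Z)Z+w_3^2Z'^2 .
\]
The true model minimizes the loss on $\cH_n(N)$ exactly when this expression is nonnegative at $w_1=1/N$, $w_3=0$. This means $-a\le Z\le a/(2N-1)$. If $N_n/\sqrt n\to\lambda\in[0,\infty]$, the probability of that event tends to $\Phi\{|\beta_2|/(2\lambda\sigma)\}$, where $\Phi$ is the standard normal distribution function. The limit moves from $1$ at $\lambda=0$ to $1/2$ at $\lambda=\infty$, the two values found by Xu and Zhang.
\end{exam}

The example gives the intuition for the general case. An under-fitted model with squared bias $B$ can lower the loss by an amount of order one if it receives a weight of order $B^{-1/2}$. The grid contains such a weight only if $B$ is at most of order $N^2$. Biases of different orders of magnitude contribute separately, so the total gain should count the scales between the smallest squared bias and $\bar N_n^2$. The gain depends on the signs of unobserved errors, and a rule should therefore be unable to collect it.

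\section{Main Results}\label{sec:main}

The proofs write an optimization over $\cH_n(N)$ as an average of $N$ model selection problems (Lemma \ref{lem:dec}). This is a version of the level set description of isotonic regression \citep{rwd1988}. The connection between nested shrinkage and isotonic regression appears in \citet{bd1998} and \citet{ckt2023}. The lower bounds use the normal priors familiar from the proof that least squares is minimax.

\subsection{Regularity Conditions}

Conditions \ref{cond:mu} and \ref{cond:mom} are assumed throughout. The other two are assumed only where stated.

\begin{condition}\label{cond:mu}
$\|\bmu\|^2\le n$.
\end{condition}
\begin{condition}\label{cond:mom}
$E|e_i|^{4+\zeta}<\infty$ for some $\zeta>0$, and $n-k_{M_n}\to\infty$.
\end{condition}
\begin{condition}\label{cond:small}
$k_*/(\be^\top\bP_*\be)=O_p(1)$.
\end{condition}
\begin{condition}\label{cond:normal}
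The errors are normal.
\end{condition}

After a change of units, Condition \ref{cond:mu} is the usual requirement $\|\bmu\|^2=O(n)$. Condition \ref{cond:small} keeps the loss of the true model away from zero. It holds if $k_*\to\infty$, if the errors are normal, or, for fixed $k_*$, under the central limit assumption in Condition 4 of \citet{xz2024}.

For $0<\eta_n\le1/2$, define the class of means
\[
\cM_n=\left\{\bmu\colon \bP_*\bmu=\bmu,\ \|\bmu\|^2\le n,\ \|(\bP_*-\bP_{M_0})\bmu\|^2\ge n\eta_n\right\}.
\]
By Lemma A.2 of \citet{xz2024}, their Conditions 1 and 2 place $\bmu$ in such a class after rescaling, with $\eta_n$ a constant multiple of theirs. Put
\begin{equation}\label{eq:D}
\ell_n=\log\left(1+\frac{\bar N_n}{\sqrt{n\eta_n}}\right),\qquad D_n=\min\left(\frac{M_0}{2},\ \ell_n\right).
\end{equation}

\subsection{Asymptotic Loss Optimality When a True Model Is Included}

The first theorem answers Q1.

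\begin{theorem}\label{thm:true}
Suppose that $d_n/(n\eta_n)\to0$.
\begin{itemize}
\item[(i)] If $D_n/k_*\to0$ and Condition \ref{cond:small} holds, then $\Lambda_n(\bw^0)\to_p1$ uniformly over $\cM_n$. If also $\phi_n\to\infty$ and $\phi_n^2d_n/(n\eta_n)\to0$, then $\Lambda_n(\hat\bw)\to_p1$ uniformly over $\cM_n$.
\item[(ii)] If $D_n/k_*\nrightarrow0$ and Condition \ref{cond:normal} holds, then for some $\delta>0$,
\[
\limsup_{n\to\infty}\ \inf_{\tilde\bw}\ \sup_{\bmu\in\cM_n}\Pr\{\Lambda_n(\tilde\bw)\ge1+\delta\}>0,
\]
where the infimum is over all rules.
\end{itemize}
\end{theorem}

A penalty factor satisfying part (i) always exists. Under normal errors, $D_n=o(k_*)$ is therefore necessary and sufficient for a uniformly loss optimal rule to exist.

For fixed $N$ we have $\ell_n\to0$, so the requirement $M_0/(n\eta_n^2)\to0$ in Section \ref{sec:existing} is not needed for loss optimality. For the simplex, the requirement $M_0/\eta_n=o(k_*)$ is replaced by $\min\{M_0,\log(1/\eta_n)\}=o(k_*)$, and no rule permits a further weakening. Since $\ell_n=O(\log n)$, the resolution is irrelevant once $k_*/\log n\to\infty$.

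For a fixed true model, the failure occurs almost everywhere and not only in the worst case.

\begin{corollary}\label{cor:fixed}
Assume Condition \ref{cond:normal}. Let $M_0$ and $k_1,\ldots,k_{M_0+1}$ be fixed, and let $n^{-1}\bX_{M_0+1}^\top\bX_{M_0+1}$ have a positive definite limit. In place of Condition \ref{cond:mu}, let $\bmu=\bX_{M_0+1}\bbeta$ for a fixed $\bbeta$ whose last $k_*-k_{M_0}$ entries are not all zero.
\begin{itemize}
\item[(i)] If $N_n/\sqrt n\to0$, $\phi_n\to\infty$ and $\phi_n^2/n\to0$, then $\hat\bw$ is asymptotically loss optimal on $\cW_n$ at every such $\bbeta$.
\item[(ii)] If $N_n/\sqrt n\nrightarrow0$, then for every rule the set of $\bbeta$ at which it is asymptotically loss optimal on $\cW_n$ has Lebesgue measure zero.
\end{itemize}
\end{corollary}

\subsection{The Best Attainable Loss Ratio}

Let $W$ be a standard Brownian motion. For a finite set $T\subset(0,\infty)$, define
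\begin{equation}\label{eq:V}
f_T(u)=2E\max_{t\in T}\{W(t)-ut\}_+,\qquad V(T)=\int_0^\infty f_T(u)\,du,
\end{equation}
with $f_\emptyset=0$, and put
\[
V_n=\sup\left\{V(T)\colon T\subset[1,e^{2\ell_n}],\ |T|\le M_0\right\}.
\]
The set $T$ plays the role of the squared biases of the under-fitted models. The functional $V$ is related to the concave majorant of Brownian motion, for which logarithmic growth of this kind is classical \citep{groeneboom1983}.

\begin{lemma}\label{lem:V}
There are absolute constants $c_0,C_0>0$ such that
\[
c_0D_n\le V_n\le\min(M_0/2,\ \ell_n+C_0).
\]
If $D_n\to\infty$ and $\ell_n/M_0$ tends to $0$ or to $\infty$, then $V_n/D_n\to1$.
\end{lemma}

The next theorem answers Q2.

\begin{theorem}\label{thm:ratio}
Assume Condition \ref{cond:normal}, $D_n\to\infty$ and $d_n^2/(n\eta_nD_n)\to0$. Let $\epsilon>0$.
\begin{itemize}
\item[(i)] If $\phi_n\to\infty$ and $\phi_n^2d_n^2/(n\eta_nD_n)\to0$, then
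\[
\sup_{\bmu\in\cM_n}\Pr\left\{\Lambda_n(\hat\bw)>1+(1+\epsilon)\frac{V_n}{k_*-V_n}\right\}\to0.
\]
\item[(ii)] With the infimum over all rules,
\[
\inf_{\tilde\bw}\ \sup_{\bmu\in\cM_n}\Pr\left\{\Lambda_n(\tilde\bw)>1+(1-\epsilon)\frac{V_n}{k_*-V_n}\right\}\to1.
\]
\end{itemize}
\end{theorem}

Thus PMA is asymptotically minimax for the loss ratio, whether or not that ratio tends to one. If $\ell_n=o(M_0)$, the best guaranteed ratio is $1+\{1+o(1)\}\ell_n/k_*$. If $M_0=o(\ell_n)$, it is $1+\{1+o(1)\}M_0/(2k_*-M_0)$, which tends to $2$ when regressors enter one at a time.

\subsection{Asymptotic Optimality Without Assuming a True Model}

We now allow any mean vector satisfying Condition \ref{cond:mu}.

\begin{theorem}\label{thm:general}
\begin{itemize}
\item[(i)] Let $\phi_n=2$ and $\epsilon_n=\{(1+\log\bar N_n)/\xi_n\}^{1/2}$. If $\epsilon_n\to0$ and $k_{M_n}/n\to0$, then
\[
\Lambda_n(\hat\bw)=1+O_p\left(\epsilon_n+\frac{k_{M_n}}{n}\right),\qquad
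\frac{R_n(\hat\bw)}{\xi_n}=1+O_p\left(\epsilon_n+\frac{k_{M_n}}{n}+\frac1{N_n}\right).
\]
\item[(ii)] Assume Condition \ref{cond:normal}. Let $r_n\to\infty$, $k_m=m$ and $M_n\ge2r_n$. If $\liminf_n(\log\bar N_n)/r_n>0$, then for some $\delta>0$,
\[
\inf_{\tilde\bw}\ \sup_{\bmu\colon\|\bmu\|^2\le n,\ \xi_n\ge\sigma^2r_n}\Pr\{\Lambda_n(\tilde\bw)\ge1+\delta\}\to1.
\]
If $(\log\bar N_n)/r_n\to\infty$, this holds for every $\delta<1$.
\end{itemize}
\end{theorem}

Part (i) allows grids with $N_n=\exp\{o(\xi_n)\}$, and the number of moments does not grow with $N_n$. If $N_n\to\infty$ within this range, MMA is loss optimal on the grid and also risk optimal on the whole simplex. Part (ii) shows that $\xi_n\to\infty$ alone cannot give loss optimality on finer grids, whatever criterion is used.

\subsection{Summary of the Results}

Table \ref{tab:summ} collects the thresholds.

\begin{table}[h]
\centering\small
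\caption{When loss optimality on $\cW_n$ is attainable under normal errors. The first row concerns almost all coefficient vectors. The other rows concern uniform optimality over the class of means.}\label{tab:summ}
\begin{tabular}{lll}
\hline
Setting & Attainable if and only if & Attained with\\
\hline
Fixed true model & $N_n=o(\sqrt n)$ & $\phi_n=\log n$\\
$\bmu\in\cM_n$, $d_n=o(n\eta_n)$ & $D_n=o(k_*)$ & $\phi_n\to\infty$ slowly\\
$\xi_n\ge\sigma^2r_n\to\infty$, $k_m=m$, $2r_n\le M_n=o(n)$ & $\log\bar N_n=o(r_n)$ & $\phi_n=2$\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}

\begin{exam}[Polynomial resolution]
Let the errors be normal, $k_m=m$, $k_*\to\infty$, $\eta_n=n^{-\alpha}$ and $N_n=\lceil n^\gamma\rceil$, where $0<\alpha<1$ and $\gamma>0$. Assume $k_*^2\le n^{1-\alpha}$, and put $g=\min(\gamma,1/2)-(1-\alpha)/2$. If $g\le0$, then $\ell_n=O(1)$ and loss optimality is attainable. If $g>0$, then $\ell_n\sim g\log n$, and Theorem \ref{thm:ratio} gives three cases.
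\begin{itemize}
\item[(i)] If $k_*=o(\log n)$, the best guaranteed ratio tends to $2$.
\item[(ii)] If $k_*\asymp\log n$, it stays bounded away from $1$.
\item[(iii)] If $k_*/\log n\to\infty$, it equals $1+\{g+o(1)\}(\log n)/k_*$.
\end{itemize}
In case (i) the limit jumps from $1$ to $2$ as $\gamma$ crosses $(1-\alpha)/2$. The same conclusions hold on the simplex with $g=\alpha/2$. Hence the failure found by \citet{xz2024} does persist with a diverging true dimension.
\end{exam}

\begin{exam}[An undecided simulation design]
Example 5.3 of \citet{xz2024} uses the simplex, $k_*=\lfloor\log n\rfloor$, $M_0=k_*-1$ and $\eta_n\asymp(\log\log n)^{-2}$. Their theory does not cover this design, and their simulated loss ratios did not appear to approach one. Here $D_n=O(\log\log\log n)=o(k_*)$. For covariates satisfying their Conditions 1 and 2, Theorem \ref{thm:true}(i) shows that the loss ratios of the true model and of PMA with $\phi_n=\log n$ do converge to one in probability. The simulation reached only $k_*=13$.
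\end{exam}

\section{Concluding Remarks}\label{sec:con}

The opposite conclusions on a fixed grid and on the simplex are the two ends of one transition. Its location is set by the number of bias scales that the smallest permitted weight can exploit, relative to the optimal risk. In each setting of Table \ref{tab:summ}, the criterion \eqref{eq:crit} is optimal up to the threshold and no rule is optimal beyond it.

Some questions remain. We have no closed form for $V_n$ when $\ell_n\asymp M_0$, and we do not know whether geometrically spaced biases are then least favorable. The rates in Theorem \ref{thm:general}(i) are not claimed to be sharp. The lower bounds are proved only for normal errors. Finally, Lemma \ref{lem:dec} relies on nesting, so non-nested candidates would need another argument.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
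\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{subsection}{0}

We drop the index $n$ from $N_n,\bar N_n,d_n,\ell_n,D_n$ and write $b=n\eta_n$. Note that $2D\le M_0\le d\le k_*$. Constants $C$ do not depend on $n$, the design or $\bmu$, and constants $C_a$ may also depend on $a$. Upper bounds are proved along an arbitrary sequence of means, which gives the stated uniformity. Put
\[
B_m=\|(\bI-\bP_m)\bmu\|^2,\qquad S_m=\be^\top(\bI-\bP_m)\bmu,\qquad U_m=\be^\top\bP_m\be-\sigma^2k_m.
\]
We use three published inequalities.
\begin{itemize}
\item \citet[Theorem 2]{whittle1960}: under Condition \ref{cond:mom}, for a nonrandom vector $\mathbf a$, a nonrandom symmetric matrix $\bA$ and $p=2+\zeta/2$,
\[
E|\mathbf a^\top\be|^4\le C\|\mathbf a\|^4,\qquad E|\be^\top\bA\be-\sigma^2\tr\bA|^p\le C(\tr\bA^2)^{p/2}.
\]
\item \citet[Theorem 1]{moricz1976}: if $p>2$, $0=t_0\le\cdots\le t_J$, $Y_0=0$ and
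\begin{equation}\label{eq:incr}
E|Y_j-Y_i|^p\le K|t_j-t_i|^{p/2}\quad\text{for all }i,j,
\end{equation}
then $E\max_j|Y_j|^p\le C_pKt_J^{p/2}$.
\item The Gaussian Poincar\'e inequality \citep[Section 3.7]{blm2013}: $\Var F(\bZ)\le E\|\nabla F(\bZ)\|^2$ for Lipschitz $F$ and a standard normal vector $\bZ$.
\end{itemize}

\subsection{Technical Lemmas}

For $\bw\in\cH_n$ and $0<u<1$, let $m(u)=\min\{m\colon w_1+\cdots+w_m\ge u\}$. Let $c_N(u)=1/N$ for $u\le1/N$ and $c_N(u)=2u$ otherwise. Then $1/c_N(u)\le\min(N,1/u)$.

\begin{lemma}\label{lem:dec}
(i) For any real numbers $x_m$, we have $\sum_mw_mx_m=\int_0^1x_{m(u)}\,du$ and
\[
\sum_{m,l}w_mw_lx_{\max(m,l)}=\int_0^12u\,x_{m(u)}\,du,\qquad
\sum_{m,l}w_mw_lx_{\min(m,l)}=\int_0^12(1-u)\,x_{m(u)}\,du.
\]
If $\bw\in\cH_n^+(N)$, then $2u$ and $2(1-u)$ may be replaced by $c_N(u)$ and $c_N(1-u)$.

(ii) Let $N<\infty$, let $\mathcal S$ be a nonempty set of indices, and let $t_m$ be nonincreasing on $\mathcal S$. The maximum of $\sum_mw_mx_m-\sum_{m,l}w_mw_lt_{\max(m,l)}$ over $\bw\in\cH_n(N)$ supported on $\mathcal S$ is
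\[
\frac1N\sum_{j=1}^N\max_{m\in\mathcal S}\left(x_m-\frac{2j-1}{N}t_m\right).
\]
\end{lemma}
\begin{proof}
The nondecreasing map $m(\cdot)$ sends the uniform distribution to $\bw$. The maximum and minimum of two independent uniform variables have densities $2u$ and $2(1-u)$. This gives the identities. If $\bw\in\cH_n^+(N)$, then $m(\cdot)$ is constant on $(0,1/N)$ and on $(1-1/N,1)$. The mean of $2u$ over $(0,1/N)$ is $1/N$, which proves (i).

A grid weight corresponds to indices $m_1\le\cdots\le m_N$, where $m(u)=m_j$ on $((j-1)/N,j/N)$. By (i), the objective in (ii) is $N^{-1}\sum_j\{x_{m_j}-(2j-1)t_{m_j}/N\}$. Since $t_m$ is nonincreasing, the largest maximizer of $x_m-ct_m$ is nondecreasing in $c$. All $N$ terms can therefore be maximized at once.
\end{proof}

\begin{lemma}\label{lem:max}
Suppose that \eqref{eq:incr} holds, with $p>2$, $0=t_0\le\cdots\le t_J$ and $Y_0=0$, and that every nonzero $t_j$ is at least $t_{\min}>0$. Then for all $c>0$,
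\[
E\max_{0\le j\le J}(|Y_j|-ct_j)\le C\min\left(t_J^{1/2},\ c^{-1},\ c^{1-p}t_{\min}^{1-p/2}\right),
\]
where $C$ depends only on $p$ and $K$.
\end{lemma}
\begin{proof}
Let $Y^*(x)=\max_{t_j\le x}|Y_j|$. M\'oricz's inequality gives $EY^*(x)^p\le Cx^{p/2}$, and the first bound follows. Since $(y-a)_+\le y^pa^{1-p}$ for $y\ge0$ and $a>0$,
\[
E\max_{t_j\ge x}(|Y_j|-ct_j)_+\le\sum_{i\ge0}E\{Y^*(2^{i+1}x)-c2^ix\}_+\le Cc^{1-p}x^{1-p/2}.
\]
Taking $x=t_{\min}$ gives the third bound, because $Y_j=0$ almost surely when $t_j=0$. Taking $x=c^{-2}$ and adding $EY^*(c^{-2})\le C/c$ gives the second.
\end{proof}

By Whittle's inequalities, Lemma \ref{lem:max} applies to $(Y,t)=(S_m,B_m)$, in reverse order of $m$, with $p=4$. It applies to $(U_m,k_m)$ with $p=2+\zeta/2$. In both cases the point $(0,0)$ is adjoined.

\begin{lemma}\label{lem:bm}
The functions in \eqref{eq:V} have the following properties.
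\begin{itemize}
\item[(i)] $f_T$ is nonincreasing, $f_{T\cup T'}\le f_T+f_{T'}$, $V(cT)=V(T)$ for $c>0$, and $V(T)\le|T|/2$.
\item[(ii)] $f_T(u)\le\min\{2(\max T)^{1/2},\ 1/u,\ C/(u^3\min T)\}$. Consequently, $V(T)\le\lambda+C_0$ if $T\subset[1,e^{2\lambda}]$.
\item[(iii)] Let $T_{h,J}=\{e^{2hj}\colon0\le j<J\}$. Then $V(T_{h,J})\ge J\kappa(h)$, where $\kappa(h)>0$ for $h>0$ and $\kappa(h)\to1/2$ as $h\to\infty$.
\item[(iv)] For each $\epsilon\in(0,1)$ there are $h,C_\epsilon>0$ such that $V(T_{h,J})\ge(1-\epsilon)hJ-C_\epsilon$ for all $J$.
\item[(v)] There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that, if $|t_j'/t_j-1|\le\delta\le1/2$ for all $j$, then
\[
|V(\{t_1,\ldots,t_J\})-V(\{t_1',\ldots,t_J'\})|\le J\omega(\delta).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Monotonicity and subadditivity are immediate. Brownian scaling gives $f_{cT}(u)=\sqrt c\,f_T(\sqrt c\,u)$, so $V(cT)=V(T)$. Also $V(\{1\})=E\{W(1)_+^2\}=1/2$.

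(ii) We have $E\sup_{t\le x}W(t)\le\sqrt x$, and $\sup_{t\ge0}\{W(t)-ut\}$ is exponential with mean $1/(2u)$. The third bound is Lemma \ref{lem:max} with $p=4$. Integrating the three bounds over $(0,e^{-\lambda})$, $(e^{-\lambda},1)$ and $(1,\infty)$, respectively, gives the last claim.

(iii) For $t\in T_{h,J}$, the intervals $\{u\colon e^{-h/2}<u\sqrt t<e^{h/2}\}$ are disjoint. On each of them, bound $f_{T_{h,J}}$ below by $f_{\{t\}}$. This gives the claim with
\[
\kappa(h)=2\int_{e^{-h/2}}^{e^{h/2}}E\{W(1)-x\}_+\,dx.
\]

(iv) For $A>1$, let
\[
Y_{A,h}=\sup_{1/A\le s\le A}\ \inf_{s\le t\le se^{2h}}\{W(t)-t\}_+.
\]
By path continuity, $Y_{A,h}$ increases to $\sup_{t\ge0}\{W(t)-t\}$ as $A\uparrow\infty$ and $h\downarrow0$. Choose $A$ and $h$ with $2EY_{A,h}\ge1-\epsilon$, and write $T=T_{h,J}$. If $A^{1/2}e^{-h(J-1)}\le u\le A^{-1/2}$, then $u^2T$ meets $[s,se^{2h}]$ for every $s\in[1/A,A]$. For these $u$,
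\[
f_T(u)=u^{-1}f_{u^2T}(1)\ge(1-\epsilon)/u.
\]
Integration gives $V(T)\ge(1-\epsilon)\{h(J-1)-\log A\}$.

(v) Bound the difference of two maxima by the sum of the absolute differences. By scaling, the $j$th term contributes
\[
2E\int_0^\infty\big|\{W(1)-u\}_+-\{W(r)-ur\}_+\big|\,du,\qquad r=t_j'/t_j.
\]
This tends to zero as $r\to1$, by dominated convergence with the bound $\{\sup_{t\le2}W(t)-u/2\}_+$.
\end{proof}

In the rest of this subsection, $\bP_*\bmu=\bmu$. Define $\bPi=\bP_*-\bP_1$ and
\[
\bA_\bw=\sum_{m\le M_0}w_m(\bP_*-\bP_m),\qquad \bv(\bw)=\bA_\bw\by,\qquad \bq(\bw)=\sum_{m>M_0+1}w_m(\bP_m-\bP_*)\be.
\]
Then $\bP(\bw)\by-\bmu=\bP_*\be-\bv(\bw)+\bq(\bw)$. The vector $\bv(\bw)$ lies in the range of $\bPi$, and $\bP_*\bq(\bw)=\mathbf0$. As in Lemma A.1 of \citet{xz2024}, it follows that
\begin{equation}\label{eq:loss}
L_n(\bw)-L_n(\bw^0)=\|\bv(\bw)\|^2-2\be^\top\bv(\bw)+\|\bq(\bw)\|^2.
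\end{equation}
For $a>0$, let
\[
\Delta_n=L_n(\bw^0)-\min_{\bw\in\cW_n}L_n(\bw),\qquad
\Gamma_n(a)=\max_{\bw\in\cH_n^+(N)}\left(2\be^\top\bA_\bw\bmu-a\|\bA_\bw\bmu\|^2\right).
\]
Both are nonnegative.

\begin{lemma}\label{lem:gamma}
Let $\bmu\in\cM_n$ and fix $a>0$.
\begin{itemize}
\item[(i)] $E\Gamma_n(a)\le C_aD$.
\item[(ii)] If Condition \ref{cond:normal} holds and $D\to\infty$, then $\Gamma_n(a)\le\sigma^2V_n/a+o_p(D)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The vectors $\bA_\bw\bmu$ lie in a nonrandom space of dimension at most $M_0$. Maximizing over that space gives $E\Gamma_n(a)\le\sigma^2M_0/a$. Next, $\be^\top\bA_\bw\bmu=\sum_mw_mS_m$ and $\|\bA_\bw\bmu\|^2=\sum_{m,l}w_mw_lB_{\max(m,l)}$. By Lemma \ref{lem:dec}(i),
\begin{equation}\label{eq:gam}
\Gamma_n(a)\le\int_0^1\max_m\{2S_m-ac_N(u)B_m\}\,du.
\end{equation}
All nonzero $B_m$ lie in $[b,n]$. By Lemma \ref{lem:max}, the expected integrand is at most
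\[
C_a\min\{\sqrt n,\ c_N(u)^{-1},\ b^{-1}c_N(u)^{-3}\}.
\]
Let $x=\bar N/\sqrt b$. If $x\le1$, then $\bar N=N$ because $b<n$, and $b^{-1}\int_0^1c_N(u)^{-3}du\le3x^2/2$. If $x>1$, the integral of the minimum is at most
\[
\int_0^\infty\min(\bar N,\ u^{-1},\ b^{-1}u^{-3})\,du=\frac32+\log x.
\]
Both bounds are at most $C\log(1+x)=C\ell$.

(ii) The vector $(S_m)$ has the law of $(\sigma W(B_m))$. With $T=\{B_1,\ldots,B_{M_0}\}$, \eqref{eq:gam} gives
\[
E\Gamma_n(a)\le\sigma\int_0^1f_T\{ac_N(u)/(2\sigma)\}\,du.
\]
Split $T$ into $T'=T\cap[b,\bar N^2]$ and $T''=T\setminus T'$, and use Lemma \ref{lem:bm}(i)--(ii). For $T'$, the range $u\le1/N$ contributes at most $2\sigma$, and the rest contributes at most $\sigma^2V(T')/a\le\sigma^2V_n/a$. If $T''$ is nonempty, then $\bar N=N$, and $T''$ contributes at most $C_aN^{-2}\int_0^1c_N(u)^{-3}du\le C_a$. Thus $E\Gamma_n(a)\le\sigma^2V_n/a+C_a$.

As a function of $\be$, $\Gamma_n(a)$ is Lipschitz. Its gradient is almost everywhere $2\bA_{\bw^*}\bmu$, where $\bw^*$ is a maximizer. Moreover,
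\[
\Gamma_n(a/2)\ge\Gamma_n(a)+(a/2)\|\bA_{\bw^*}\bmu\|^2\ge(a/2)\|\bA_{\bw^*}\bmu\|^2.
\]
The Poincar\'e inequality and (i) give $\Var\Gamma_n(a)\le C_aD$. The claim follows from Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\bmu\in\cM_n$ and $d/b\to0$.
\begin{itemize}
\item[(i)] For fixed $\epsilon\in(0,1)$, $\Delta_n\le\Gamma_n(1-\epsilon)+O_p(d^2/b)$.
\item[(ii)] If $\phi_n\to\infty$, then $\|\bv(\hat\bw)\|^2+\|\bq(\hat\bw)\|^2+\|\bA_{\hat\bw}\bmu\|^2=O_p(\phi_n^2d^2/b)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s(\bw)=\sum_{m\le M_0}w_m$, $Q=\|\bPi\be\|^2=O_p(d)$ and $\rho=(Q/b)^{1/2}=o_p(1)$. We have $(\bP_*-\bP_{M_0})\bA_\bw=s(\bw)(\bP_*-\bP_{M_0})$ and $\mathbf0\preceq\bA_\bw\preceq s(\bw)\bPi$. Hence, for all $\bw$,
\begin{equation}\label{eq:three}
s(\bw)\le\frac{\|\bA_\bw\bmu\|}{\sqrt b},\qquad
\|\bA_\bw\be\|\le\rho\|\bA_\bw\bmu\|,\qquad
0\le\be^\top\bA_\bw\be\le\frac{Q\|\bA_\bw\bmu\|}{\sqrt b}.
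\end{equation}

(i) On the event $\rho\le\epsilon/4$, \eqref{eq:three} gives $\|\bv(\bw)\|^2\ge(1-\epsilon/2)\|\bA_\bw\bmu\|^2$. It also gives
\[
2\be^\top\bA_\bw\be\le\frac\epsilon2\|\bA_\bw\bmu\|^2+\frac{2Q^2}{\epsilon b}.
\]
Substituting in \eqref{eq:loss} yields $\Delta_n\le\Gamma_n(1-\epsilon)+2Q^2/(\epsilon b)$ on that event.

(ii) Expanding \eqref{eq:crit},
\begin{align*}
\mathcal G_n(\bw)-\mathcal G_n(\bw^0)
&=\|\bv(\bw)\|^2+\|\bq(\bw)\|^2-\phi_n\hat\sigma^2\sum_{m\le M_0}w_m(k_*-k_m)\\
&\quad+\sum_{m>M_0+1}w_m\{\phi_n\hat\sigma^2(k_m-k_*)-2\be^\top(\bP_m-\bP_*)\be\}.
\end{align*}
Apply Lemma \ref{lem:max} with $c=1$ to $(U_m-U_{M_0+1},k_m-k_*)$, $m\ge M_0+1$. It shows that
\[
\max_{m>M_0+1}\frac{\be^\top(\bP_m-\bP_*)\be}{k_m-k_*}=O_p(1).
\]
Also $\hat\sigma^2\to_p\sigma^2$ by Condition \ref{cond:mom}. With probability tending to one, the last sum in the expansion is therefore nonnegative and $\rho\le1/2$. On this event $\|\bA_{\hat\bw}\bmu\|\le2\|\bv(\hat\bw)\|$, and $\mathcal G_n(\hat\bw)\le\mathcal G_n(\bw^0)$ implies
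\[
\|\bv(\hat\bw)\|^2+\|\bq(\hat\bw)\|^2\le\phi_n\hat\sigma^2d\,s(\hat\bw)\le2\phi_n\hat\sigma^2d\,b^{-1/2}\|\bv(\hat\bw)\|.
\]
The claim follows.
\end{proof}

For the lower bounds, assume Condition \ref{cond:normal}. Given $\bmu^\circ$ in the range of $\bP_*$ and $\tau>0$, draw
\begin{equation}\label{eq:prior}
\bmu\sim N(\bmu^\circ,\tau^2\bPi)
\end{equation}
independently of $\be$. Normal regression of $\bPi\be$ on $\by$ gives
\begin{equation}\label{eq:post}
\bPi\be=\bar\be+\sigma_\tau\bZ,\qquad
\bar\be=\frac{\sigma^2\,\bPi(\by-\bmu^\circ)}{\sigma^2+\tau^2},\qquad
\sigma_\tau^2=\frac{\sigma^2\tau^2}{\sigma^2+\tau^2},
\end{equation}
where $\bZ\sim N(\mathbf0,\bPi)$ is independent of $\by$, and $E\|\bar\be\|^2\le\sigma^4d/\tau^2$. For any rule, $\bv(\tilde\bw)$ is a function of $\by$.

\begin{lemma}\label{lem:two}
Assume Condition \ref{cond:normal} and let $k_*$ be bounded. Put $t_n=\|(\bP_*-\bP_{M_0})\bmu^\circ\|^2$. Suppose that $\tau\to\infty$, $\tau^2/t_n\to0$ and $\liminf N/\sqrt{t_n}>0$. There is $p_0>0$ such that, under \eqref{eq:prior}, for all large $n$ and every rule,
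\[
\Pr\Big\{L_n(\tilde\bw)-\min_{\bw\in\cW_n}L_n(\bw)\ge1/4\Big\}\ge p_0.
\]
\end{lemma}
\begin{proof}
If $N=\infty$, replace it by $\lceil\sqrt{t_n}\rceil$; the resulting grid is contained in $\cW_n$. Let $\hat t=\|(\bP_*-\bP_{M_0})\by\|^2$, so that $\hat t/t_n\to_p1$. For a suitable constant $C$, the event
\[
\{\hat t\ge1,\ \sqrt{\hat t}\le CN,\ \|\bar\be\|\le1\}
\]
depends only on $\by$ and has probability tending to one. On it, let $\bw^1$ put weight $\lceil N/\sqrt{\hat t}\rceil/N$ on model $M_0$ and the rest on the true model. Then $\bw^1\in\cW_n$ and $1\le\|\bv(\bw^1)\|\le1+C$.

Since $\bv(\bw^0)=\mathbf0$, we can choose $\bw'\in\{\bw^0,\bw^1\}$, as a function of $\by$, such that $\mathbf h=\bv(\tilde\bw)-\bv(\bw')$ has norm at least $1/2$. By \eqref{eq:loss} and \eqref{eq:post},
\[
L_n(\tilde\bw)-L_n(\bw')\ge\|\mathbf h\|^2+2\mathbf h^\top\{\bv(\bw')-\bar\be-\sigma_\tau\bZ\}.
\]
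Given $\by$, the last term is nonnegative with probability at least $\Phi\{-(C+2)/\sigma_\tau\}$. Since $\sigma_\tau\to\sigma$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:true}}

(i) Lemmas \ref{lem:gamma}(i) and \ref{lem:upper}(i) give $\Delta_n=O_p(D+d^2/b)=o_p(k_*)$. Since $L_n(\bw^0)=\be^\top\bP_*\be$, Condition \ref{cond:small} yields $\Lambda_n(\bw^0)\to_p1$. By the triangle inequality and Lemma \ref{lem:upper}(ii),
\[
|L_n(\hat\bw)^{1/2}-L_n(\bw^0)^{1/2}|\le\|\bv(\hat\bw)-\bq(\hat\bw)\|=O_p(\phi_nd/\sqrt b)=o_p(k_*^{1/2}).
\]
Hence $\Lambda_n(\hat\bw)\to_p1$ as well.

(ii) Pass to a subsequence on which $D/k_*\ge c>0$ and either $k_*\to\infty$ or $k_*$ is bounded.

If $k_*\to\infty$, then $D\to\infty$ and $d^2/(bD)\le d/(cb)\to0$. Lemma \ref{lem:V} gives $V_n/(k_*-V_n)\ge c_0c$, and the claim follows from Theorem \ref{thm:ratio}(ii). The proofs of those two results do not use the present theorem.

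If $k_*$ is bounded, then $\ell\ge c$, so $N\ge(e^c-1)\sqrt b$. Also $b\to\infty$. Take $\bmu^\circ$ in the range of $\bP_*-\bP_{M_0}$ with $\|\bmu^\circ\|^2=3b/2\le3n/4$, and take $\tau=b^{1/4}$. Under \eqref{eq:prior}, $\Pr(\bmu\in\cM_n)\to1$ and Lemma \ref{lem:two} applies. Choose $K$ with $\Pr\{L_n(\bw^0)>K\}\le p_0/2$ along the subsequence. For every rule and all large $n$,
\[
\Pr\{\Lambda_n(\tilde\bw)\ge1+1/(4K),\ \bmu\in\cM_n\}\ge p_0/4.
\]
The supremum over $\bmu\in\cM_n$ of the conditional probability given $\bmu$ is at least as large. \qed

\subsection{Proof of Corollary \ref{cor:fixed}}

Multiplying $\by$ and $\bmu$ by a positive constant changes neither $\hat\bw$ nor $\Lambda_n$. After such a rescaling, $\bmu\in\cM_n$ for large $n$ with a constant $\eta_n$. If $N/\sqrt n\to0$, then $D\to0$, and (i) follows from Theorem \ref{thm:true}(i).

For (ii) we integrate over $\bbeta$, as in the theory of superefficiency \citep{lecam1953}. Restrict to a subsequence with $\liminf N/\sqrt n>0$. Let $\pi_n(\bbeta)$ be the probability at $\bbeta$ of the event in Lemma \ref{lem:two}. Since $\min_{\cW_n}L_n\le L_n(\bw^0)=O_p(1)$, loss optimality at $\bbeta$ implies $\pi_n(\bbeta)\to0$. It suffices to show that every bounded measurable set $F$ on which $\pi_n\to0$ is null.

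Take $\bmu^\circ=\bX_{M_0+1}\bbeta$ and $\tau=n^{1/4}$ in \eqref{eq:prior}. This replaces $\bbeta$ by $\bbeta+\mathbf h_n$, where $\mathbf h_n\to_p\mathbf0$ and the law of $\mathbf h_n$ does not depend on $\bbeta$. Lemma \ref{lem:two} does not use Condition \ref{cond:mu}, and $t_n\asymp n$ for almost every $\bbeta$. Hence $\liminf E\pi_n(\bbeta+\mathbf h_n)>0$ for almost every $\bbeta$. On the other hand, writing $|\cdot|$ for Lebesgue measure,
\[
\int_FE\pi_n(\bbeta+\mathbf h_n)\,d\bbeta\le\int_F\pi_n(\bbeta)\,d\bbeta+E|(F+\mathbf h_n)\setminus F|\to0,
\]
by bounded convergence and continuity of translation in $L^1$. Fatou's lemma gives $|F|=0$. \qed

\subsection{Proof of Lemma \ref{lem:V}}

The upper bound follows from Lemma \ref{lem:bm}(i)--(ii). The set $T_{1,\lceil D\rceil}$ is allowed in the definition of $V_n$, so $V_n\ge\kappa(1)D$. The set $T_{\ell/M_0,M_0}$ is also allowed. It gives $V_n\ge\{1/2-o(1)\}M_0$ when $\ell/M_0\to\infty$. If $\ell/M_0\to0$ and $\ell\to\infty$, fix $\epsilon$ and take $h$ from Lemma \ref{lem:bm}(iv). For large $n$ the set $T_{h,\lceil\ell/h\rceil}$ is allowed, so $V_n\ge(1-\epsilon)\ell-C_\epsilon$. Letting $\epsilon\downarrow0$ finishes the proof. \qed

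\subsection{Proof of Theorem \ref{thm:ratio}}

The assumptions imply $d/b\to0$, $b\to\infty$ and $k_*\to\infty$. In particular, $L_n(\bw^0)=\sigma^2k_*\{1+o_p(1)\}$. Recall that $V_n\asymp D$ and $V_n\le k_*/2$. For any $\bw$,
\begin{equation}\label{eq:ratio}
\Lambda_n(\bw)-1=\frac{L_n(\bw)-L_n(\bw^0)+\Delta_n}{L_n(\bw^0)-\Delta_n}.
\end{equation}

\underline{Proof of part (i).} Since $\epsilon$ in Lemma \ref{lem:upper}(i) is arbitrary, that lemma and Lemma \ref{lem:gamma}(ii) give $\Delta_n\le\sigma^2V_n+o_p(D)$. Let $\Gamma_n^-(a)$ be $\Gamma_n(a)$ with $\be$ replaced by $-\be$; the two have the same law. By \eqref{eq:loss} and $\be^\top\bA_{\hat\bw}\be\ge0$,
\[
L_n(\hat\bw)-L_n(\bw^0)\le\|\bv(\hat\bw)\|^2+\|\bq(\hat\bw)\|^2+a\|\bA_{\hat\bw}\bmu\|^2+\Gamma_n^-(a).
\]
For each fixed $a$, Lemmas \ref{lem:gamma}(ii) and \ref{lem:upper}(ii) bound the right side by $\sigma^2V_n/a+o_p(D)$. Since $a$ can be arbitrarily large, the positive part of the left side is $o_p(D)$. Substitution in \eqref{eq:ratio} proves (i).

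\medskip
\underline{Proof of part (ii).} Fix $\epsilon\in(0,1)$ and an arbitrary sequence of rules.

\emph{Step 1: the biases.} Take $h$ from Lemma \ref{lem:bm}(iv). If $\lceil\ell/h\rceil\le M_0$, let $T_0=T_{h,\lceil\ell/h\rceil}$. Otherwise, let $T_0$ be a set allowed in the definition of $V_n$ with $V(T_0)\ge V_n-1$. Since $V_n\le\ell+C_0$, in both cases
\[
T_0\subset[1,e^{2\ell}],\qquad |T_0|\le\min(M_0,\lceil\ell/h\rceil)=O(D),\qquad V(T_0)\ge(1-\epsilon)V_n-O(1).
\]
Multiply $T_0$ by $2b$ and delete the points above $\bar N^2/2$. For large $n$ we have $\bar N\ge\sqrt b$, so $2be^{2\ell}=2(\sqrt b+\bar N)^2\le8\bar N^2$. By Lemma \ref{lem:bm}(i)--(ii), the deletion lowers $V$ by at most $\log4+C_0$. We obtain a set $T=\{t_1<\cdots<t_J\}\subset[2b,\bar N^2/2]$ with
\begin{equation}\label{eq:T}
1\le J\le M_0,\qquad J=O(D),\qquad V(T)\ge(1-\epsilon)V_n-O(1).
\end{equation}

\emph{Step 2: the prior.} For $j\le J$, choose a unit vector $\mathbf u_j$ in the range of $\bP_{M_0+2-j}-\bP_{M_0+1-j}$. With $t_0=0$, put
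\[
\bmu^\circ=\sum_{j=1}^J(t_j-t_{j-1})^{1/2}\mathbf u_j.
\]
Then $\|(\bP_*-\bP_{M_0+1-j})\bmu^\circ\|^2=t_j$ and $\|\bmu^\circ\|^2\le n/2$. Use \eqref{eq:prior} with $\tau^2=(b/D)^{1/2}$, and let $\delta_n=d/\sqrt{bD}\to0$. We have
\[
\tau^2d=\delta_nb,\qquad d/\tau^2=\delta_nD,\qquad \tau^2\ge2/\delta_n\to\infty.
\]
Probabilities from now on refer to the joint law of $(\bmu,\by)$. Both $\|\bmu-\bmu^\circ\|^2$ and $\|\bPi(\by-\bmu^\circ)\|^2$ are $O_p(\delta_nb)$, and $\|\bar\be\|^2=O_p(\delta_nD)$. In particular, $\Pr(\bmu\in\cM_n)\to1$.

Put $\hat t_j=\|(\bP_*-\bP_{M_0+1-j})\by\|^2$ and $\hat T=\{\hat t_1,\ldots,\hat t_J\}$. By the triangle inequality, $\max_j|\hat t_j/t_j-1|=o_p(1)$. Thus $\hat T\subset[b,\bar N^2]$ with probability tending to one, and Lemma \ref{lem:bm}(v) gives
\begin{equation}\label{eq:That}
V(\hat T)=V(T)+o_p(D).
\end{equation}

\emph{Step 3: a rule gains little over the true model.} Let $\mathbf u=\bv(\tilde\bw)/\|\bv(\tilde\bw)\|$, with $\mathbf u=\mathbf0$ if $\bv(\tilde\bw)=\mathbf0$. This vector is a function of $\by$, so $E(\mathbf u^\top\bZ)^2\le1$. By \eqref{eq:loss} and \eqref{eq:post},
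\begin{equation}\label{eq:rule}
L_n(\bw^0)-L_n(\tilde\bw)\le(\mathbf u^\top\be)^2\le2\|\bar\be\|^2+2\sigma^2(\mathbf u^\top\bZ)^2=o_p(D).
\end{equation}

\emph{Step 4: the gain of the best grid weight.} If $N=\infty$, use the grid $\cH_n(n)\subset\cW_n$ in this step. We may thus assume $\bar N\le N<\infty$. Let $a=1+\delta_n^{1/2}$ and
\[
G=\max_\bw\{2\sigma_\tau\bZ^\top\bv(\bw)-a\|\bv(\bw)\|^2\},
\]
where $\bw\in\cH_n(N)$ is supported on the models $M_0+1-J,\ldots,M_0+1$. Since
$2\bar\be^\top\bv\ge-\delta_n^{1/2}\|\bv\|^2-\delta_n^{-1/2}\|\bar\be\|^2$,
equations \eqref{eq:loss} and \eqref{eq:post} give $\Delta_n\ge G-o_p(D)$.

Given $\by$, the variables $\bZ^\top(\bP_*-\bP_{M_0+1-j})\by$ have the joint law of the $W(\hat t_j)$. Lemma \ref{lem:dec}(ii) and the monotonicity of $f_{\hat T}$ yield
\[
E(G\mid\by)=\frac{\sigma_\tau}{N}\sum_{j=1}^Nf_{\hat T}\left\{\frac{a(2j-1)}{2N\sigma_\tau}\right\}
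\ge\sigma_\tau\int_{1/(2N)}^1f_{\hat T}\left(\frac{au}{\sigma_\tau}\right)du.
\]
When $\hat T\subset[b,\bar N^2]$, Lemma \ref{lem:bm}(ii) shows that the ranges $u<1/(2N)$ and $u>1$ would add only $O(1)$ to this integral. On that event,
\[
E(G\mid\by)\ge\sigma_\tau^2V(\hat T)/a-O(1).
\]

Given $\by$, the vectors $\bv(\bw)$ in the definition of $G$ lie in a space of dimension at most $J$. Let $\bZ'$ be the projection of $\bZ$ onto it. Because $G\ge0$, a maximizer satisfies $\|\bv(\bw)\|\le2\sigma\|\bZ'\|$. The gradient of $G$ in $\bZ$ therefore has norm at most $4\sigma^2\|\bZ'\|$. By the Poincar\'e inequality, $\Var(G\mid\by)\le16\sigma^4J=O(D)$. Together with \eqref{eq:T}, \eqref{eq:That} and $\sigma_\tau^2/a\to\sigma^2$, this gives
\begin{equation}\label{eq:gain}
\Delta_n\ge(1-\epsilon)\sigma^2V_n-o_p(D).
\end{equation}

\emph{Step 5: conclusion.} Since $V_n\le k_*/2$, we have $k_*-(1-\epsilon)V_n\le(1+\epsilon)(k_*-V_n)$. By \eqref{eq:ratio}, \eqref{eq:rule} and \eqref{eq:gain},
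\[
\Lambda_n(\tilde\bw)-1\ge\left\{\frac{1-\epsilon}{1+\epsilon}-o_p(1)\right\}\frac{V_n}{k_*-V_n}.
\]
Hence the event that $\bmu\in\cM_n$ and $\Lambda_n(\tilde\bw)>1+(1-2\epsilon)V_n/(k_*-V_n)$ has probability tending to one. The supremum over $\cM_n$ of its conditional probability given $\bmu$ also tends to one. The sequence of rules and $\epsilon$ were arbitrary, so (ii) follows. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\underline{Proof of part (i).} By nesting, $\bP_m\bP_l=\bP_{\min(m,l)}$ and $(\bI-\bP_m)(\bI-\bP_l)=\bI-\bP_{\max(m,l)}$. For $\bw\in\cH_n^+(N)$, Lemma \ref{lem:dec}(i) then gives
\begin{align*}
R_n(\bw)&=\int_0^1\{c_N(u)B_{m(u)}+\sigma^2c_N(1-u)k_{m(u)}\}\,du,\\
L_n(\bw)-R_n(\bw)&=\int_0^1\{2(2u-1)S_{m(u)}+2(1-u)U_{m(u)}\}\,du,\\
\mathcal G_n(\bw)-\|\be\|^2-L_n(\bw)&=2\int_0^1\{S_{m(u)}-U_{m(u)}\}\,du+2(\hat\sigma^2-\sigma^2)\tr\bP(\bw).
\end{align*}
Let $F(\bw)=\int_0^1(|S_{m(u)}|+|U_{m(u)}|)\,du$. The integral terms in the last two lines are each at most $2F(\bw)$ in absolute value. By the first line, $F(\bw)\le\epsilon_nR_n(\bw)+\Xi$, where
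\[
\Xi=\int_0^1\max_m\{|S_m|-\epsilon_nc_N(u)B_m\}_+\,du+\int_0^1\max_m\{|U_m|-\epsilon_n\sigma^2c_N(u)k_m\}_+\,du
\]
does not depend on $\bw$. We have $B_m\le n$, $k_m\le n$ and, for large $n$, $\epsilon_n\le1$. Lemma \ref{lem:max} yields
\[
E\Xi\le\frac C{\epsilon_n}\int_0^1\min(\bar N,1/u)\,du=\frac{C(1+\log\bar N)}{\epsilon_n}=C\epsilon_n\xi_n.
\]
Therefore $\sup_{\bw\in\cW_n}F(\bw)/R_n(\bw)=O_p(\epsilon_n)$.

Next, $k_{M_n}=o(n)$ and Whittle's inequalities give $|\hat\sigma^2-\sigma^2|=O_p(B_{M_n}/n+n^{-1/2})$. Also $B_{M_n}\le R_n(\bw)$ and
\[
\tr\bP(\bw)\le k_{M_n},\qquad \{\tr\bP(\bw)\}^2\le k_{M_n}\tr\bP(\bw)^2\le k_{M_n}R_n(\bw)/\sigma^2.
\]
Hence
\[
\sup_{\bw\in\cW_n}\frac{|\hat\sigma^2-\sigma^2|\tr\bP(\bw)}{R_n(\bw)}
=O_p\left\{\frac{k_{M_n}}n+\left(\frac{k_{M_n}}{n\xi_n}\right)^{1/2}\right\}
=O_p\left(\frac{k_{M_n}}n+\epsilon_n\right).
\]
It follows that $L_n(\bw)/R_n(\bw)$ and $\{\mathcal G_n(\bw)-\|\be\|^2\}/R_n(\bw)$ are both $1+O_p(\epsilon_n+k_{M_n}/n)$, uniformly on $\cW_n$. Since $\hat\bw$ minimizes $\mathcal G_n$, the same expansion holds for $\Lambda_n(\hat\bw)$ and for $R_n(\hat\bw)/\min_{\cW_n}R_n$.

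It remains to compare the optimal risks on the grid and the simplex when $N<\infty$; a bound of this type is in \citet[Theorem 6]{xz2022}. With $s_j=w_1+\cdots+w_{j-1}$, $\bP_0=\mathbf0$ and $k_0=0$,
\[
R_n(\bw)=B_{M_n}+\sum_{j=1}^{M_n}\left\{s_j^2\|(\bP_j-\bP_{j-1})\bmu\|^2+\sigma^2(1-s_j)^2(k_j-k_{j-1})\right\}.
\]
Round $s_j$ to a multiple of $1/N$, downward if $s_j\le1/2$ and upward otherwise. The rounded sequence is nondecreasing and starts at zero, so it defines a weight in $\cH_n(N)$. Neither $s_j$ nor $1-s_j$ grows by a factor larger than $1+2/N$. Thus $\min_{\cW_n}R_n\le(1+2/N)^2\xi_n$, which proves (i).

\medskip
\underline{Proof of part (ii).} Take $k_*=\lceil2r_n\rceil$, $M_0=k_*-1$ and $b=n\eta_n=\bar N$. For large $n$, $\eta_n\le1/2$. By assumption $k_*=O(\log\bar N)$ and $\bar N\to\infty$, so $k_*^2/b\to0$. Also $\ell\ge(\log\bar N)/2$, so $\liminf D/k_*>0$.

Let $\bmu\in\cM_n$, and let $\bw$ put total weight $s$ on the under-fitted models. For large $n$,
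\[
R_n(\bw)\ge s^2b+\sigma^2(1-s)^2k_*\ge\frac{\sigma^2k_*b}{b+\sigma^2k_*}\ge\sigma^2r_n.
\]
Thus $\cM_n$ is contained in the class in the statement. By Lemma \ref{lem:V}, $\liminf V_n/(k_*-V_n)>0$, and Theorem \ref{thm:ratio}(ii) gives the first claim. If $(\log\bar N)/r_n\to\infty$, then $\ell/M_0\to\infty$. In that case $V_n\sim k_*/2$ and $V_n/(k_*-V_n)\to1$, which gives the second claim. \qed

\end{document}
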